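# When Does FixMatch Collapse to One Class? A Sharp Label Threshold on Multi-View Data

Claude

*Autonomous unpublished manuscript*

## Abstract

FixMatch labels its unlabeled images with the network it is training. Li et al. (2025) showed that, when each class has two semantic features, this lets a convolutional network pass from the feature found by supervised learning to the other one. With more features, every newly learned feature starts to produce pseudo-labels of its own. We ask whether the classes then keep advancing together.

We study two symmetric, separable classes with $L$ features and $n$ correct labels each. The outcome changes at $n=\tilde\Theta(L^{\alpha})$, where $\alpha=2(1+\epsilon)/(3+\epsilon)$ and the small constant $\epsilon>0$ measures how often features of different classes share an image. Above this threshold, FixMatch learns every feature correctly. Below it, down to polylogarithmic $n$, one class takes over almost all features and the test error stays at $1/2\pm o(1)$, however many unlabeled images are available. An explicit statistic of the initialization determines the winner. The threshold is the same under Semantic-Aware CutOut and under adaptive confidence thresholds bounded away from $1/2$ and $1$. In contrast, freezing the teacher or balancing the pseudo-labels succeeds with one label per class.

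## 1 Introduction

FixMatch (Sohn et al., 2020) turns confident predictions on unlabeled images into training targets for strongly augmented copies of those images. It often works with few labels. Its pseudo-labels can nevertheless become very imbalanced, even when all training data are balanced (Wang et al., 2022).

Li et al. (2025) explain the success of FixMatch in the multi-view model of Allen-Zhu & Li (2023). In Phase I, the supervised loss teaches the network one of the two features of each class. In Phase II, that feature supplies a pseudo-label, the augmentation erases it, and the network learns the other one. Li et al. remark that their method extends to more features. They treat FlexMatch by observing that all classes progress at about the same rate (their Appendix G).

With two features per class, the feature learned in Phase II has nothing left to teach. With many features, it becomes a teacher in turn, so a class that is slightly ahead grows faster. Its features also occur in the background of images from other classes, where they can supply wrong pseudo-labels. This raises our question: *how many labels does it take to keep the classes in step during Phase II?*

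**Contributions.** We answer this question, up to logarithmic factors, for a two-class, noise-free version of their model.

Firstly, we prove a sharp threshold at $L^\alpha$ labels per class, with $\alpha$ slightly above $2/3$ (Theorem 4). Below it, FixMatch collapses to one class although the labels are correct and exactly balanced. The result covers random CutOut and the Semantic-Aware CutOut of Li et al., with pseudo-labels and masks computed from the current network.

Secondly, we identify the mechanism (Theorem 5). The initialization gives one class a relative lead of about $n^{-1/2}$, and Phase II multiplies this lead by a power of $L/n$. We give a formula for the winner and bound the number of features left to the loser.

Finally, we show that the polynomial label cost is caused by this feedback. A frozen teacher needs one label per class. So does an online teacher whose two pseudo-classes receive equal total weight (Theorem 6).

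## 2 Related Works

**Modern Deep SSL Algorithms.** FlexMatch (Zhang et al., 2021) and Dash (Xu et al., 2021) adapt the confidence threshold of FixMatch. Class-balanced self-training (Zou et al., 2018) and distribution alignment (Berthelot et al., 2020) control the class proportions of pseudo-labels. Confirmation bias and failures with few labels are well documented empirically (Arazo et al., 2020; Lucas et al., 2022; Wang et al., 2022). Balancing is therefore not our idea. Our contribution is a provable separation between it and threshold adaptation.

**SSL Generalization Error.** Positive guarantees cover co-training (Blum & Mitchell, 1998), self-training under expansion (Wei et al., 2021), fixed pseudo-labelers (Kou et al., 2023) and regularization on the augmentation graph (Oberman, 2026). Takahashi (2022) and Cheng et al. (2026) analyze how self-training suffers from imbalance already present in the data. Calder et al. (2020) study the degeneracy of Laplacian learning at low label rates. Ding (2026) studies collapse under self-reinforcement in unsupervised reinforcement learning through a fixed-kernel surrogate. To our knowledge, no earlier work locates a label threshold for the collapse of FixMatch on balanced data.

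**Feature Learning.** Allen-Zhu & Li (2023) showed that the initialization decides a lottery among the features of a class. Oh & Yun (2024) analyze Cutout in supervised training. We use the known principle that, from small initialization, a feature activates when its accumulated gradient reaches a threshold (Pesme & Flammarion, 2023; Kunin et al., 2025).

**Competing Growth.** The resulting process resembles threshold cascades (Granovetter, 1978), urns with feedback (Drinea et al., 2002) and competing growth on random graphs (Deijfen & van der Hofstad, 2016; Garetto et al., 2024). Our comparison argument follows the method of subsolutions for cooperative systems (Smith, 1995). We use no theorem from these works.

## 3 Problem Setup

Asymptotic notation refers to $L\to\infty$, and tildes hide polylogarithmic factors. The classes are $\pm1$, abbreviated $\pm$. We write $\sigma(z)=1/(1+e^{-z})$.

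### 3.1 Multi-View Data Distribution

Let $\mathcal V=\mathcal V_+\cup\mathcal V_-$ be an orthonormal set of features with $|\mathcal V_\pm|=L$. The class of feature $v$ is $y_v$. An image is a collection of *regions*. A region $(v,z)$ consists of copies of the patch $v$ and has relative area $z$.

**Definition 1 (Data distribution).** Fix constants $\mu\in[0,1)$ and $\beta\in(0,1)$. Draw the label $y$ uniformly.

**(a)** With probability $1-\mu$, the image is *multi-view*. It equals $\{(u,1),(v,1)\}$ for a uniform pair of distinct features in $\mathcal V_y$.

**(b)** With probability $\mu$, the image is *single-view*. It equals $\{(u,1),(v,\beta)\}$, where the main feature $u\in\mathcal V_y$ and the noisy feature $v\in\mathcal V_{-y}$ are uniform and independent.

The data are separable: giving each feature the score $y_v$ yields margin at least $1-\beta$.

The unlabeled set consists of $N_u$ independent images, with empirical distribution $\hat p$. For the labeled set, fix *seeds* $\mathcal S_\pm\subset\mathcal V_\pm$ with $|\mathcal S_\pm|=n$, and put $\mathcal S=\mathcal S_+\cup\mathcal S_-$. Each seed $v$ provides one image $\{(v,1)\}$ with its correct label.

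### 3.2 FixMatch for Training Neural Networks

**Neural Network.** We use the network of Li et al., with the sum over patches normalized by area:
$$
F_i(X)=\sum_{(v,z)\in X}z\,\Phi_{i,v},\qquad \Phi_{i,v}=\sum_{r=1}^m\overline{\mathrm{ReLU}}(\langle w_{i,r},v\rangle),\qquad i=\pm .
$$
The activation vanishes on $(-\infty,0]$ and has derivative $\min\{1,(z/\varrho)^{q-1}\}$ at $z>0$. The kernels are initialized independently from $\mathcal N(0,\sigma_0^2\mathbf I)$. Put $a_v=\Phi_{+,v}-\Phi_{-,v}$ and $f=F_+-F_-$.

**SSL Training.** An image $X$ has pseudo-label $b(X)=\operatorname{sign}f(X)$ and confidence $\sigma(|f(X)|)$. A gate $g(X)\in[0,1]$ weights its loss, and we call $X$ *accepted* if $g(X)>0$. The strong augmentation erases one of the two regions and keeps the region of $v$ with probability $\pi(X,v)$. The losses are
$$
\mathcal L_s=\frac1{2n}\sum_{v\in\mathcal S}\log(1+e^{-y_va_v}),\qquad
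\mathcal L_u=\sum_X\hat p(X)\,g(X)\sum_{(v,z)\in X}\pi(X,v)\log(1+e^{-b(X)za_v}).
$$
We run gradient flow on $\mathcal L_s+\mathcal L_u$. As usual, no gradient passes through $b$, $g$ or $\pi$.

**Assumption 2 (Gate and mask).** Fix constants $1/2<\tau_0\le\tau_1<1$. The gate is $1$ when the confidence exceeds $\tau_1$ and $0$ when it is below $\tau_0$. Otherwise it is arbitrary and may depend on the class and the training history. The mask is one of the following:

- *CutOut*, for which $\pi=1/2$.
- *SA-CutOut*, which erases the region with the larger class activation $z\Phi_{b(X),v}$ and breaks ties arbitrarily.

Standard FixMatch has $\tau_0=\tau_1$. Adaptive thresholds clipped to $[\tau_0,\tau_1]$ are also covered.

A *trajectory* is an absolutely continuous path that satisfies the flow equation almost everywhere, for some measurable choice of gates and masks obeying these rules. The admissible velocities form a bounded, upper semicontinuous map with compact convex values. Hence trajectories exist, and they include all limits of gradient descent as the step size vanishes (Filippov, 1988). Our results hold for every trajectory.

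## 4 Main Results

### 4.1 Results on Test Performance

Define the constants
$$
\epsilon=\frac{\mu(1+\beta)}{2(1-\mu)},\qquad \gamma=\frac{1+\epsilon}{1-\epsilon},\qquad \alpha=\frac{\gamma}{\gamma+1/2}=\frac{2(1+\epsilon)}{3+\epsilon},
$$
$$
h=\frac1\beta\Big(1+\log\frac{\tau_1}{1-\tau_1}\Big),\qquad \chi=\sigma(-h).
$$

**Assumption 3.** The integer $q\ge3$ is constant and $\epsilon\le\chi/300$. Moreover,
$$
\log^2L\le m\le\mathrm{polylog}(L),\qquad 1/\mathrm{polylog}(L)\le\varrho\le1,\qquad 0<\sigma_0\le L^{-18},\qquad N_u\ge L^{15}.
$$

We have not optimized these constants. The first condition says that noisy features are rare.

**Theorem 4 (Label threshold).** Suppose Assumptions 2 and 3 hold and $\mu>0$. There are a constant $C$ and a time $T=O(\sigma_0^{2-q}L^2/n)$ such that, with probability $1-o(1)$ over the initialization and the unlabeled set, the following holds at all times $t\ge T$.

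**(a) Success.** If $L^\alpha\log^CL\le n\le L/\log^CL$, then every multi-view image is classified correctly. In particular, the test error is at most $\mu$.

**(b) Collapse.** If $\log^CL\le n\le L^\alpha/\log^CL$, then one fixed class receives a $1-o(1)$ fraction of all test images, with confidence above $\tau_1$. In particular, the test error is $1/2\pm o(1)$.

Supervised learning leaves the weights on non-seed features at their initial values. By symmetry, its expected test error is at least $1/2-O(n/L)$. Thus FixMatch improves greatly on supervised learning above the threshold, and it does no better than chance below it. Part (b) places no upper bound on $N_u$ and applies to every constant $\mu>0$ allowed by Assumption 3, however small.

### 4.2 Results on Feature Learning Process

Call $v$ an *$i$-teacher* if $\Phi_{i,v}\ge h$. Such a feature can trigger the pseudo-label $i$ even from a region of area $\beta$. Define the *activation thresholds*
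$$
\theta_{i,v}=\bigg(\frac{\sigma_0}{\max_r\langle w^{(0)}_{i,r},v\rangle}\bigg)^{q-2},\qquad \theta_v=\theta_{y_v,v},
$$
with value $\infty$ if the maximum is not positive. These are independent and identically distributed. Put
$$
M_\pm(x)=n+\#\{v\in\mathcal V_\pm\setminus\mathcal S:\theta_v\le x\},\qquad M(x)=\mathbb E\,M_\pm(x),
$$
$$
Y=\gamma\int_0^1\frac{M_+(x)-M_-(x)}{M(x)^{1+\gamma}}\,dx .
$$
The statistic $Y$ depends only on the initialization.

**Theorem 5 (Feature learning).** In the setting of Theorem 4, with probability $1-o(1)$, the following holds at all times $t\ge T$.

**(a)** In the range of Theorem 4(a), every feature is a teacher for its own class.

**(b)** In the range of Theorem 4(b), let $i^*=\operatorname{sign}Y$. All but at most $n^{1/\alpha}\log^{C/2}L=o(L)$ of the $2L$ features are $i^*$-teachers. Each class equals $i^*$ with probability $1/2-o(1)$.

The proofs are in Appendices A–D. We first explain the exponent heuristically.

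In Phase I, the seeds become teachers. In Phase II, an unlearned feature is pushed toward its own class by the teachers of that class. It is pushed the other way, $\epsilon$ times as strongly, by each opposing teacher. It becomes a teacher when its accumulated push reaches $\theta_v$. If $A$ and $B$ are the accumulated pushes in the two classes, then approximately
$$
A'=M_+(A)-\epsilon M_-(B),\qquad B'=M_-(B)-\epsilon M_+(A).
$$
The cross terms slow the common growth by the factor $1-\epsilon$ and speed the growth of the lead $D=A-B$ by the factor $1+\epsilon$. While $D$ is small,
$$
\frac{dD}{dA}\approx\gamma\frac{M'}{M}D+\gamma\frac{M_+-M_-}{M}.
$$
The last term is sampling noise in the initialization, of size about $n^{-1/2}$ when growth begins. Hence $|D|\approx n^{-1/2}(M/n)^\gamma$, which reaches constant order when $M\approx n^{1/\alpha}$.

If $n^{1/\alpha}\gg L$, both classes finish first. If $n^{1/\alpha}\ll L$, the leader finishes while the other class has few teachers. Its features then act as noisy features in the other class's images and relabel them. The relabeled features confirm one another, so the error is permanent.

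**Comparison to Other SSL Analysis.** Theorem 4 does not contradict Li et al., who have two features per class and enough labels for every class to learn one of them. It shows that equal progress of the classes is unstable once learned features recruit further ones. It also shows that a better mask does not help, because SA-CutOut accelerates both classes alike.

### 4.3 Frozen and Class-Balanced Teachers

Theorem 5 suggests that a class should not gain speed merely by having more teachers. We consider two modifications. Both first train on $\mathcal L_s$ alone until every seed is a teacher for its class.

- The *frozen* variant then saves a copy of the network, which supplies $b$ and $g$ from that time on.
- The *balanced* variant keeps the online teacher. Let $Q_i=\sum_{X:b(X)=i}\hat p(X)g(X)$. The loss of an image with pseudo-label $i$ is multiplied by $\lambda_i\ge0$, where $\lambda_++\lambda_-=1$ and $\lambda_+Q_+=\lambda_-Q_-$. No gradient passes through $\lambda_i$.

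The balancing constraints are linear in the image weights, so trajectories exist as before.

**Theorem 6 (One label per class).** Suppose Assumptions 2 and 3 hold and $1\le n\le L/\log^CL$. With probability $1-o(1)$, the conclusions of Theorems 4(a) and 5(a) hold for **(a)** the frozen variant, **(b)** the balanced variant, and **(c)** unmodified FixMatch when $\mu=0$.

The proof is in Appendix E. Part (c) shows a discontinuity at $\mu=0$. One label suffices without noisy features, while any small constant rate of them moves the threshold above $L^{2/3}$.

## 5 Conclusion

When classes have many features, Phase II of FixMatch is an unstable race between them. In our model, about $L^\alpha$ labels per class keep the race close until it ends. Freezing the teacher or balancing the pseudo-labels removes this label cost, while saliency-guided masks and clipped adaptive thresholds do not.

**Limitations.** We treat two classes, gradient flow, small initialization, rare noisy features and patches without Gaussian noise. Theorem 4 does not cover $n<\log^CL$, $n>L/\log^CL$ or the polylogarithmic window around $L^\alpha$. It also excludes confidence thresholds that approach $1/2$ or $1$. Our success guarantee bounds the test error by $\mu$, not by zero. We report no experiments.

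## A Results on Initialization and Sampling

Throughout, $L$ is large. Set $\zeta=L^{-6}$ and $\Lambda=\log^{C_0}L$ for a sufficiently large constant $C_0$. We take $C=50C_0$, so that $1\le n\le L/\Lambda^{50}$. Since $\epsilon\le1/600$, we have $1\le\gamma<1.01$ and $\alpha<0.7$.

Each multi-view image has probability $p_0=(1-\mu)/(L(L-1))$. Each single-view image has probability $\omega(1-1/L)p_0$, where $\omega=\epsilon/(1+\beta)$. The *weight* of $X$ is $\hat p(X)/p_0$.

**Lemma 7.** The function $M$ is nondecreasing and twice continuously differentiable, with $n\le M\le L$ and $M(1)\ge L/2$. On $(-\infty,3]$ we have $M'\le\Lambda M$ and $|M''|\le\Lambda M$.

*Proof.* We have $M=n+(L-n)\mathsf P$, where $\mathsf P(x)=\Pr(\theta_v\le x)$ vanishes for $x\le0$. For $0<x\le3$, put $u=x^{-1/(q-2)}\ge1/3$. Then $\mathsf P(x)=1-\mathsf N(u)^m$, where $\mathsf N$ is the standard normal distribution function. Differentiation and the Gaussian tail bound give
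$$
|\mathsf P'|+|\mathsf P''|=O\big(m^2(1+u)^{2q}e^{-u^2/2}\big),\qquad \mathsf P\ge1-\mathsf N(u)=\Omega\big(e^{-u^2/2}/(1+u)\big).
$$
If $u\le\log L$, the ratio of these bounds is at most $\Lambda$. If $u>\log L$, then $L(|\mathsf P'|+|\mathsf P''|)=o(1)$, while $M\ge1$. Finally, $\mathsf P(1)\ge1-0.85^m$. ∎

**Lemma 8.** With probability $1-o(1)$, the following all hold.

- **(E1)** $1/\Lambda\le\theta_{i,v}\le1$ for all $i$ and $v$.
- **(E2)** $|\theta_u-\theta_v|>L^{-3}$ for all $u\ne v$.
- **(E3)** For all $x\le x'\le3$, the increment of $M_\pm$ over $(x,x']$ differs from that of $M$ by at most $\Lambda\big(1+\sqrt{M(x')-M(x)}\big)$. In particular, $|M_\pm-M|\le2\Lambda\sqrt M$ on $(-\infty,3]$.
- **(E4)** Every image has empirical frequency within a factor $1\pm\zeta$ of its probability.

*Proof.* Each inequality in (E1) fails with probability at most $me^{-(\log L)^2/2}+0.85^m$, so a union bound applies. By the proof of Lemma 7, the density of $\theta_v$ on $(0,3]$ is at most $\Lambda$. Given (E1), a violation of (E2) requires a close pair in $(0,1]$, which has probability $O(\Lambda/L)$.

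For (E3), form a grid from $0$, $3$ and the points of $(0,3)$ where $M$ is an integer. An increment of $M_\pm$ between grid points is binomial. By Bernstein's inequality, it deviates from its mean $\bar m$ by more than $(\sqrt{\bar m}+\log L)\log L$ with probability $e^{-\Omega(\log^2L)}$. Take a union bound over the $O(L^2)$ pairs and interpolate by monotonicity.

For (E4), each possible image has expected count $\Omega(L^{13})$. Chernoff's bound gives failure probability $e^{-\Omega(L)}$ for each. ∎

**Lemma 9 (One class starts ahead).** Let $\nu=n^{-1/2-\gamma}$. If $n\ge\Lambda^{50}$, then $Y$ is symmetric and $\Pr(|Y|<\nu\Lambda^{-2})=o(1)$.

*Proof.* Write $Y=\sum_{v\notin\mathcal S}y_vH(\theta_v)$, where
$$
H(\theta)=\gamma\int_0^1\mathbb I_{\{\theta\le x\}}M(x)^{-1-\gamma}dx\in[0,\gamma n^{-1-\gamma}].
$$
The summands are independent, and exchanging the classes shows that $Y$ is symmetric.

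Choose $x_1$ with $M(x_1)=2n$, and put $x_2=x_1+1/\Lambda$. By Lemma 7, $M(x_2)\le6n$, so $x_2<1$. The events $\{\theta_v\le x_1\}$ and $\{\theta_v>x_2\}$ have probabilities $n/(L-n)$ and at least $1/2$. The values of $H$ on these events differ by at least $\Delta=(6n)^{-1-\gamma}/\Lambda$. Therefore
$$
\operatorname{Var}Y\ge2(L-n)\cdot\frac{n}{2(L-n)}\Delta^2=\Omega(\nu^2/\Lambda^2).
$$
The Berry–Esseen theorem now gives $\Pr(|Y|<\nu\Lambda^{-2})=O(1/\Lambda+\Lambda/\sqrt n)$. ∎

From now on we assume (E1)–(E4), and all arguments are deterministic. Statements about derivatives hold almost everywhere. Every lemma has a mirror image with the classes exchanged.

## B Gradient Calculations and Function Approximation

Let $G_v=-\partial(\mathcal L_s+\mathcal L_u)/\partial a_v$. By orthonormality,
$$
\tfrac{d}{dt}\langle w_{i,r},v\rangle=i\,\overline{\mathrm{ReLU}}{}'(\langle w_{i,r},v\rangle)\,G_v .
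$$
Put $\kappa=1/2$ for CutOut and $\kappa=1$ for SA-CutOut. Then $\pi\le\kappa$, with equality when the other region has strictly larger class activation. Define the *exposure* $x_v$ and the rescaled time $s$ by
$$
x_v=\frac1{\Theta_0}\int_0^tG_v,\qquad s=\frac{\kappa p_0\,t}{2\Theta_0},\qquad \Theta_0=\frac{\varrho^{q-1}}{(q-2)\sigma_0^{q-2}}.
$$
A time $s=O(1/n)$ corresponds to $t=O(\sigma_0^{2-q}L^2/n)$. With $b=b(X)$ and $x_v'=dx_v/ds$,
$$
x_v'=\mathbb I_{\{v\in\mathcal S\}}\frac{y_v\sigma(-y_va_v)}{\kappa p_0n}+2\sum_{X\ni(v,z)}\frac{\hat p(X)}{p_0}\,\lambda_b\,g(X)\,\frac{\pi(X,v)}{\kappa}\,b\,z\,\sigma(-bza_v).\tag{1}
$$
Here $\lambda_\pm=1$ except in the balanced variant.

We refer to the other feature of $X$ as the *partner* of $v$. A partner of the same class shares one image with $v$, of weight $1\pm\zeta$. A partner of the other class shares two images with $v$. For these, the sum of weight times $z$ is $\epsilon(1-1/L)(1\pm\zeta)$. In particular, the second term of (1) has absolute value at most $3L$.

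**Lemma 10 (Features act as switches).** We have $\Phi_{i,v}=\psi_{i,v}(ix_v)$ for a continuously differentiable function with $\psi_{i,v}'>0$. Moreover, $\psi_{i,v}(\theta_{i,v}-\zeta)\le\zeta$ and $\psi_{i,v}(\theta_{i,v}+\zeta)>h$.

*Proof.* The coordinate $\langle w_{i,r},v\rangle$ is the solution of $dw/dx=\Theta_0\overline{\mathrm{ReLU}}{}'(w)$ evaluated at $x=ix_v$. The right side is Lipschitz. Nonpositive coordinates never move and positive ones stay positive. By (E1), at least one is positive, so $\psi_{i,v}'>0$.

While $0<w\le\varrho$, integration gives
$$
(\sigma_0/w(x))^{q-2}=(\sigma_0/w(0))^{q-2}-x\ge\theta_{i,v}-x,
$$
with equality for the largest coordinate. For $x\le\theta_{i,v}-\zeta$, every coordinate is therefore at most $\sigma_0/\zeta\le\zeta^2<\varrho$. This gives $\psi_{i,v}(x)\le m\zeta^2\le\zeta$. The largest coordinate reaches $\varrho$ before $x=\theta_{i,v}$ and then grows with slope $\Theta_0$. Thus $\psi_{i,v}(\theta_{i,v}+\zeta)\ge\Theta_0\zeta>h$. ∎

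Call $v$ *$i$-silent* if $ix_v\le\theta_{i,v}-\zeta$, so that $\Phi_{i,v}\le\zeta$. Call it *dormant* if it is silent for both classes. A feature with $\Phi_{i,v}>\zeta$ has $ix_v>0$ and is therefore $(-i)$-silent.

Two facts about the online teacher follow from Assumption 2 and the choice of $h$.

- **(G1)** An image whose features are both $i$-silent is not accepted with pseudo-label $i$. Indeed, $i\,f(X)\le2\zeta$.
- **(G2)** If one feature of an image has $\Phi_{i,u}\ge h-1/2$ and the other is $(-i)$-silent, then the image has pseudo-label $i$ and $g=1$. Indeed, $i\,f(X)\ge\beta(h-1/2)-2\zeta>\log\frac{\tau_1}{1-\tau_1}$.

**Lemma 11 (Drift bounds).** Let $R\subseteq\mathcal V_+$ be a set of $+$-teachers. Let $\mathcal S_-\subseteq U\subseteq\mathcal V_-$, and suppose every feature outside $U$ is $-$-silent. Put $K_+=\lambda_+|R|$ and $K_-=\lambda_-|U|$. For $v\notin U$:

**(a)** If $v$ is dormant, then $x_v'\ge K_+-\epsilon K_--1$ for $v\in\mathcal V_+$, and $x_v'\ge\epsilon K_+-K_--1$ for $v\in\mathcal V_-$.

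**(b)** If $v\in\mathcal V_+$ and $\Phi_{+,v}<h$, then $x_v'\ge\chi K_+-3\epsilon K_-$.

**(c)** If $v\in\mathcal V_-$ and $\Phi_{+,v}\le h$, then $x_v'\ge\omega\beta\chi K_+-3K_-$.

*Proof.* The supervised term of (1) is nonnegative. By (G1), only partners in $U$ give negative terms. By (G2), images with a partner in $R$ have $b=+$ and $g=1$.

In (a), a partner in $R$ has the larger activation, so $\pi=\kappa$. Also $2\sigma(\pm za_v)=1+O(\zeta)$. Summing the weights gives both bounds, with total error at most $\epsilon+O(L\zeta)<1$.

In (b), a partner in $R$ again has the larger activation, and $\sigma(-a_v)\ge\chi$. It contributes at least $2(1-\zeta)\chi\lambda_+\ge\chi\lambda_+$. A partner in $U$ contributes at least $-3\epsilon\lambda_-$.

In (c), use the image $\{(u,1),(v,\beta)\}$ for each $u\in R$. Since $\Phi_{+,u}\ge h>\beta\Phi_{+,v}$, we have $\pi=\kappa$, and the image contributes at least $\omega\beta\chi\lambda_+$. A partner in $U$ contributes at least $-3\lambda_-$. ∎

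**Lemma 12 (Teachers are retained).** Fix $R\subseteq\mathcal V_+$ with $|R|\ge2$, and $U\subseteq\mathcal V_-$. Suppose that throughout a time interval, all features outside $R\cup U$ are $-$-silent, $\lambda_+>0$, and $\lambda_-|U|\le24\lambda_+|R|$. If all members of $R$ are $+$-teachers at the start, they remain so on the interval.

*Proof.* Let $\underline\Phi=\min_{u\in R}\Phi_{+,u}$. Consider a time at which $\underline\Phi\in[h-1/2,h]$, and let $I$ be the set of minimizers.

By (G2), every image formed by $v\in I$ and another $u\in R$ has $b=+$ and $g=1$. If $u\notin I$, then $\pi(X,v)=\kappa$. If $u\in I$, the two survival probabilities sum to $1\ge\kappa$. So the sum of $\pi(X,v)/\kappa$ over all such $v$ and $u$ is at least $|I|(|R|-1)/2\ge|I||R|/4$. Bounding the terms as in Lemma 11(b),
$$
\frac1{|I|}\sum_{v\in I}x_v'\ge\frac\chi4\lambda_+|R|-3\epsilon\lambda_-|U|\ge\Big(\frac\chi4-72\epsilon\Big)\lambda_+|R|>0 .
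$$
Thus some minimizer has $\Phi_{+,v}'>0$. At almost every time, $\underline\Phi'$ equals the derivative of every minimizer, because $\Phi_{+,v}-\underline\Phi$ is nonnegative and vanishes there. Hence $\underline\Phi'>0$ almost everywhere on $\{h-1/2\le\underline\Phi\le h\}$, and $\underline\Phi$ cannot fall below $h$. ∎

**Lemma 13 (Phase I).** Put $s_0=4n/(\chi L^2)$ and $d_0=3ns_0$. In every variant, each seed becomes a teacher for its class by time $s_0$ and remains one. For unmodified FixMatch, every other feature has $|x_v(s_0)|\le d_0<1/(2\Lambda)$.

*Proof.* If a seed has $\Phi_{y_v,v}\le h$, then (1) gives
$$
y_vx_v'\ge\chi L(L-1)/n-3L\ge\chi L^2/(2n).
$$
An exposure of $2$ suffices by Lemma 10 and (E1), which proves the first claim.

While all non-seeds are dormant, (G1) shows that only images containing a seed are accepted. Hence $|x_v'|\le3n$ for non-seeds. Since $d_0=12n^2/(\chi L^2)<1/(2\Lambda)$, (E1) shows that they stay dormant until $s_0$. ∎

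## C Induction Hypothesis

Appendices C and D concern unmodified FixMatch with $n\ge\Lambda^{50}$. We bound the whole network by a single planar curve. For a function $B(A)$, write
$$
N_+=M_+(A),\qquad N_-=M_-(B(A)),\qquad \Psi=\frac{N_--\epsilon N_++3}{N_+-\epsilon N_--3}.
$$
Call $B:[-d_0,2]\to\mathbb R$ *admissible* if it is nondecreasing and Lipschitz, $B(-d_0)=d_0$, $N_-\le2N_+$ everywhere, and $B'\ge\Psi$ almost everywhere.

**Lemma 14 (Comparison).** Suppose $B$ is admissible. There is a time $s_1\le s_0+5/n$ from which on all features of $\mathcal V_+$ are $+$-teachers. At time $s_1$, every non-seed $v\in\mathcal V_-$ with $\theta_v>B(2)+L^{-4}$ satisfies $x_v\ge-B(2)$.

*Proof.* Define $A(s)$ by $A(s_0)=-d_0$ and $dA/ds=N_+-\epsilon N_--3$. The right side is a step function of $A$ with values at least $n/2$. So $A$ reaches $2$ at a time $s_1\le s_0+5/n$. Write $B(s)$ for $B(A(s))$. Admissibility gives $dB/ds\ge N_--\epsilon N_++3$.

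For a non-seed $v\in\mathcal V_+$, let $\theta_v^*\in(\theta_v-\zeta,\theta_v+\zeta)$ solve $\psi_{+,v}(\theta_v^*)=h$. Define the barrier
$$
E_v(A)=\min\Big\{A,\ \ \theta_v-\zeta+\frac\chi4(A-\theta_v+\zeta),\ \ \theta_v^*\Big\}.
$$
It is nondecreasing and at least $-d_0$. It equals $A$ for $A\le\theta_v-\zeta$, and has slope at most $\chi/4$ afterwards. It equals $\theta_v^*$ once $A\ge\theta_v+L^{-4}$. Our induction hypothesis is:

- **(I)** $x_v\ge E_v(A)$ for every non-seed $v\in\mathcal V_+$.
- **(II)** $x_v\ge-B$ for every non-seed $v\in\mathcal V_-$ with $\theta_v>B+L^{-4}$.

Both hold at $s_0$ by Lemma 13. Let $s^*\le s_1$ be the supremum of the times up to which they hold. They hold at $s^*$ by continuity. Suppose $s^*<s_1$, and set
$$
R=\mathcal S_+\cup\{v\in\mathcal V_+:\theta_v\le A(s^*)-L^{-4}\},\qquad
U=\mathcal S_-\cup\{v\in\mathcal V_-:\theta_v\le B(s^*)+L^{-4}\}.
$$
At time $s^*$, the members of $R$ are $+$-teachers. Every feature outside $U$ satisfies the inequality defining $-$-silence strictly. Choose an interval $J=[s^*,s^{**}]$ so short that these features stay $-$-silent and $A$ and $B$ move by less than $L^{-4}$. By (E2), on $J$,
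$$
|R|\ge N_+-1,\qquad |U|\le N_-+1\le3|R| .
$$
Lemma 12 shows that the members of $R$ remain teachers on $J$. So (I) holds for them, and Lemma 11 applies on $J$.

Let $v\in\mathcal V_+\setminus R$, and consider a time in $J$ at which $x_v<E_v(A)$. Then $\Phi_{+,v}<h$. If $A\le\theta_v-\zeta$, then $v$ is dormant, and Lemma 11(a) gives
$$
x_v'\ge N_+-\epsilon N_--3=\frac{dA}{ds}\ge\frac{dE_v}{ds}.
$$
If $A>\theta_v-\zeta$, Lemma 11(b) gives
$$
x_v'\ge\frac\chi2|R|\ge\frac\chi4N_+\ge\frac{dE_v}{ds}.
$$
So $x_v-E_v$ cannot become negative on $J$.

Now let $v\in\mathcal V_-\setminus U$, and consider a time in $J$ at which $x_v<-B$. Then $x_v<0$, so $v$ is dormant. Lemma 11(a) gives
$$
x_v'\ge\epsilon N_+-N_--3\ge-\frac{dB}{ds}.
$$
So $x_v+B$ cannot become negative on $J$. Thus (I) and (II) hold on $J$, a contradiction.

Hence $s^*=s_1$. At that time $A=2$, so (I) and (E1) show that all of $\mathcal V_+$ consists of $+$-teachers. They remain teachers by Lemma 12 with $R=\mathcal V_+$ and $U=\mathcal V_-$. The last claim is (II). ∎

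## D Proof for FixMatch and SA-FixMatch

It remains to construct admissible curves. Put $\delta=\Lambda^{-16}$. In this appendix, primes denote derivatives in $A$, and $M$ and $M_\pm$ are evaluated at $A$ unless indicated otherwise.

### D.1 The Lead Grows Linearly While It Is Small

**Lemma 15.** If $A\le2$ and $B=A-D$ with $|D|\le\delta$, then $N_-\le2N_+$, $\Psi>0$, and
$$
\Big|1-\Psi-\gamma\frac{M'}MD-\gamma\frac{M_+-M_-}M\Big|\le\Lambda^{-5}\big(|D|+n^{-1/2}\big).
$$

*Proof.* We have
$$
1-\Psi=\frac{(1+\epsilon)(N_+-N_-)-6}{N_+-\epsilon N_--3}.
$$
By Lemma 7, $M(A)-M(A-D)=M'D+O(\Lambda MD^2)=O(\Lambda M|D|)$. Applying (E3) to the increment of $M_-$ between $A-D$ and $A$ gives
$$
\frac{N_+-N_-}M=\frac{M_+-M_-}M+\frac{M'}MD+O\Big(\Lambda D^2+\frac\Lambda n+\Lambda^2\sqrt{|D|/n}\Big).
$$
The two main terms are $O(\Lambda|D|+\Lambda/\sqrt n)=o(1)$. Similarly,
$$
N_+-\epsilon N_--3=(1-\epsilon)M\big(1+O(\Lambda|D|+\Lambda/\sqrt n)\big).
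$$
These estimates give the first two claims. They also bound the left side of the third by $O\big(\Lambda^2(D^2+1/n+\sqrt{|D|/n})\big)$. Since $|D|\le\Lambda^{-16}$ and $n\ge\Lambda^{50}$, this is $O(\Lambda^{-6})(|D|+n^{-1/2})$. ∎

Define
$$
Y(A)=\gamma\int_{-\infty}^A\frac{M_+(x)-M_-(x)}{M(x)^{1+\gamma}}\,dx .
$$
By (E1), the integrand vanishes outside $[0,1]$. By (E3) and the monotonicity of $M$,
$$
|Y(A)|\le5\Lambda\nu,\qquad |Y(A)-Y|\le5\Lambda M(A)^{-1/2-\gamma}.\tag{2}
$$
Put $\rho=\nu\Lambda^{-3}+d_0n^{-\gamma}$. For $A\in[-d_0,2]$, set
$$
D(A)=M(A)^\gamma\big[Y(A)-2d_0n^{-\gamma}-\rho\,(A+d_0)\big].\tag{3}
$$
The last two terms in the bracket have total size at most $5\rho$.

**Lemma 16.** The curve $B=A-D(A)$ satisfies the conditions for admissibility on every interval $[-d_0,A_*]\subseteq[-d_0,2]$ on which $|D|\le\delta$.

*Proof.* We have $D(-d_0)=-2d_0$, so $B(-d_0)=d_0$. Differentiating (3),
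$$
D'=\gamma\frac{M'}MD+\gamma\frac{M_+-M_-}M-\rho M^\gamma .
$$
By (2) and $n^{-1/2}\le M^\gamma\nu$,
$$
|D|+n^{-1/2}\le M^\gamma(6\Lambda\nu+5\rho)\le\Lambda^5\rho M^\gamma .
$$
Lemma 15 now gives $D'\le1-\Psi$, that is, $B'\ge\Psi>0$. It also gives $N_-\le2N_+$. ∎

We will use the identity
$$
L^\gamma\nu=(L^\alpha/n)^{\gamma+1/2}.\tag{4}
$$

### D.2 Proof of Theorems 4(a) and 5(a)

Suppose $L^\alpha\Lambda^{50}\le n\le L/\Lambda^{50}$. By (2)–(4), on all of $[-d_0,2]$,
$$
|D|\le L^\gamma(5\Lambda\nu+5\rho)=O\big(\Lambda^{-74}+(n/L)^{2-\gamma}\big)<\delta .
$$
Lemmas 16 and 14 show that all features of $\mathcal V_+$ are $+$-teachers from time $s_0+5/n$ on. The mirror argument applies to $\mathcal V_-$. Every multi-view image then has $yf(X)\ge2(h-\zeta)>0$. ∎

### D.3 Proof of Theorems 4(b) and 5(b)

Suppose $\Lambda^{50}\le n\le L^\alpha/\Lambda^{50}$. By Lemma 9 and symmetry, we may assume $Y\ge\nu\Lambda^{-2}$. We have $d_0n^{-\gamma}/\nu=O(n^{5/2}/L^2)=O(L^{-1/4})$, so $\rho\le2\nu\Lambda^{-3}$.

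**Step 1: the lead reaches $\delta$ early.** While $M\le\Lambda^3n$, (2) and (3) give
$$
|D|\le6\Lambda\nu(\Lambda^3n)^\gamma\le\Lambda^5n^{-1/2}<\delta .
$$
Once $M\ge\Lambda^3n$, (2) gives $|Y(A)-Y|\le5\Lambda^{-7/2}\nu$. Hence
$$
D(A)\ge\tfrac12\nu\Lambda^{-2}M(A)^\gamma .
$$
By (4) and $M(1)\ge L/2$, this exceeds $\delta$ at $A=1$. So the first point $A_*$ with $|D(A_*)|=\delta$ lies in $(0,1)$, and $D(A_*)=+\delta$. The same inequality gives $M(A_*)^\gamma\le2\delta\Lambda^2/\nu\le1/\nu$, that is,
$$
M(A_*)\le n^{1/\alpha}.\tag{5}
$$
Use $B=A-D(A)$ on $[-d_0,A_*]$, as Lemma 16 allows.

**Step 2: the other class cannot catch up.** On $[A_*,2]$, continue $B$ as the solution of
$$
B'=\Big(1+\frac\delta4\Big)\frac{M(B)}{M(A)},\qquad B(A_*)=A_*-\delta .
$$
The integral $\int_B^Adx/M(x)$ starts at no less than $\delta/M(A_*)$. Its derivative is $-\delta/(4M(A))\ge-\delta/(4M(A_*))$. Hence
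$$
\int_B^A\frac{dx}{M(x)}\ge\frac{\delta}{2M(A_*)}\qquad\text{on }[A_*,2].
$$
In particular, $0<B<A\le2$. The integral is then at most $2/M(B)$, so
$$
M(B(2))\le4M(A_*)/\delta .\tag{6}
$$

We check admissibility on this interval. Put $\xi=M(B)/M(A)\le1$. By (E3), for some $\eta=O(\Lambda/\sqrt n)=o(\delta)$,
$$
N_-+3\le(1+\eta)M(B),\qquad N_+-3\ge(1-\eta)M(A).
$$
Thus $N_-\le2N_+$. Since $\xi\le1$, the numerator of $\Psi$ is at most $M(A)\,\xi\,[1+\eta-\epsilon(1-\eta)]$. Its denominator is at least $M(A)[1-\eta-\epsilon(1+\eta)]$. Therefore $\Psi\le(1+O(\eta))\xi\le B'$, and the whole curve is admissible.

**Step 3: takeover.** Let $U=\mathcal S_-\cup\{v\in\mathcal V_-:\theta_v\le B(2)+L^{-4}\}$. By (E2), (E3), (5) and (6),
$$
|U|\le2M(B(2))\le8\Lambda^{16}n^{1/\alpha}\le\Lambda^{25}n^{1/\alpha}=o(L).
$$
By Lemma 14, all features of $\mathcal V_+$ are $+$-teachers from time $s_1$ on. At time $s_1$, every $v\in\mathcal V_-\setminus U$ has $x_v>-\theta_v+\zeta$.

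As long as these features are all $-$-silent, Lemma 11(c) applies with $R=\mathcal V_+$. It gives
$$
x_v'\ge\omega\beta\chi L-3|U|\ge\tfrac12\omega\beta\chi L\qquad\text{whenever }\Phi_{+,v}\le h .
$$
This drift preserves their silence for all later times. Since $\mu>0$, it also makes each of them a $+$-teacher within time $O(1/L)$, and keeps it one. This proves Theorem 5(b).

A test image contains a feature of $U$ with probability at most $2|U|/L=o(1)$. Every other image has $f(X)\ge h-\zeta>\log\frac{\tau_1}{1-\tau_1}$. This proves Theorem 4(b). ∎

## E Proof for Frozen and Class-Balanced Teachers

We prove Theorem 6. In parts (a) and (b), the supervised warm-up ends at a time $s_w\le s_0$, at which all non-seeds have $x_v=0$. By Lemma 13, the seeds remain teachers afterwards. In each part it suffices to show that all features become, and remain, teachers for their own class by time $s=O(1/n)$.

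**(a) Frozen teacher.** In the saved copy, all non-seeds are dormant. By (G1) and (G2), an image containing a non-seed $v$ is accepted exactly when its partner is a seed. It then has that seed's label and $g=1$. The computation in Lemma 11(b) gives
$$
y_vx_v'\ge\chi n-3\epsilon n\ge\chi n/2\qquad\text{whenever }\Phi_{y_v,v}<h .
$$
The claim follows from Lemma 10 and (E1).

**(b) Balanced teacher.** Let $R_i$ be the set of features of class $i$ that have been $i$-teachers at some time since $s_w$. Call all other features *pending*. A pending feature is *in transit* if $y_vx_v\ge\theta_v-\zeta$. We prove that the following hold at all times:

1. All members of $R_i$ are $i$-teachers.
2. Every pending feature has $y_vx_v\ge0$.
3. Each class has at most one feature in transit.

*The balancing weights.* Suppose that (3) holds, that every feature of class $i$ is $(-i)$-silent, and that $\Phi_{i,v}\ge h-1/2$ on $R_i$, for both $i$.

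By (G1), an accepted image with pseudo-label $i$ contains a member of $R_i$ or the class-$i$ feature in transit. Each feature lies in images of total weight at most $2L$. By (G2), all multi-view images meeting $R_i$ have pseudo-label $i$ and $g=1$, and there are at least $|R_i|(L-1)/2$ of them. Hence
$$
L|R_i|/3\le Q_i/p_0\le4L|R_i| .
$$
Put $k_i=\lambda_i|R_i|$. The identity $\lambda_+Q_+=\lambda_-Q_-$ gives $k_{-i}\le12k_i$. Since $k_++k_-\ge n$, we get $k_i\ge n/13$. Let $U_{-i}$ consist of $R_{-i}$ and the feature of class $-i$ in transit, if there is one. Then
$$
\lambda_{-i}|U_{-i}|\le24k_i .\tag{7}
$$

*Consequences of (1)–(3).* These properties hold at $s_w$. Suppose they hold on $[s_w,s^*)$. By Lemma 11(b) and (7), every pending feature of class $i$ satisfies
$$
y_vx_v'\ge(\chi-72\epsilon)k_i\ge\chi n/26 .\tag{8}
$$
So a feature stays pending for time $O(1/n)$ and in transit for time $O(\zeta)$. The total time during which some feature is in transit is $O(L\zeta)$. During that time, $|x_v'|\le3L$ for every non-seed.

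At all other times, each feature is dormant or a teacher for its own class. By (G1), (G2) and equation (1), every pending feature of class $i$ then has
$$
y_vx_v'=k_i-\epsilon(1-1/L)k_{-i}+O(L\zeta).
$$
Consequently, two pending features of the same class have exposures within $O(L^2\zeta)=O(L^{-4})$ of each other, up to and including time $s^*$. If both were in transit, their activation thresholds would differ by $O(L^{-4})$, contradicting (E2). So (3) holds at $s^*$. Properties (1) and (2) hold at $s^*$ by continuity.

*Continuation.* On a short interval after $s^*$, continuity ensures that the sets $R_i$ do not change and that no further feature enters transit. It also preserves the hypotheses used for (7), with $U_{-i}$ fixed at its value at $s^*$.

Lemma 12 therefore preserves (1) when $|R_i|\ge2$. When $|R_i|=1$, its only member is a seed, and Lemma 13 applies. Inequality (8) then preserves (2). Hence (1)–(3) hold at all times, and (8) shows that no feature is pending after time $s_w+O(1/n)$.

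**(c) No noisy features.** Here $\epsilon=0$. At time $s_0$, every non-seed $v\in\mathcal V_+$ has $x_v\ge-d_0$. As long as all of $\mathcal V_+$ is $-$-silent, Lemma 11(b) applies with $R=\mathcal S_+$ and $U=\mathcal V_-$. It gives $x_v'\ge\chi n$ whenever $\Phi_{+,v}<h$. This preserves silence and makes every such feature a permanent $+$-teacher within time $O(1/n)$. The mirror argument applies to $\mathcal V_-$. ∎
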